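# Block Orders in the Semidefinite Characterization of Sum-of-Squares Cones in Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Alizadeh described the sum-of-squares cone of a finite dimensional real algebra $(A,B,\diamond)$ by one positive semidefinite matrix of order $m=\dim A$. We ask how far this order can be lowered if any finite number of blocks is allowed. For every formally real algebra with $\dim B=n$, we show that the matrix need only be positive semidefinite on finitely many fixed subspaces of dimension at most $m+1-\big\lceil m/\lceil n/2\rceil\big\rceil$. The order can therefore be lowered whenever $n\le 2m-2$, and this threshold is exact. Under a constant rank hypothesis on the dual cone, subspaces of dimension at most $n$ suffice. In general, however, there is no bound in terms of $n$ alone. We construct explicit formally real algebras, with $n\le32$ and $m$ arbitrarily large, for which every semidefinite representation of the sum-of-squares cone has a block of order at least $(m/4)^{1/4}$. In particular, spectrahedral cones of bounded dimension have unbounded semidefinite extension degree.

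## 1 Introduction

Let $A$ and $B$ be real linear spaces of finite dimensions $m$ and $n$, and let $\diamond\colon A\times A\to B$ be bilinear. The *sum-of-squares (SOS) cone* of the algebra $(A,B,\diamond)$ is

$$\Sigma_\diamond=\Big\{\sum_{i=1}^s a_i\diamond a_i \;\Big|\; s\ge1,\ a_i\in A\Big\}.$$

Extending a theorem of Nesterov [11], Papp and Alizadeh [12, Theorem 3] proved that $u\in\Sigma_\diamond$ exactly when $u=\Lambda^*(Y)$ for a positive semidefinite matrix $Y$ of order $m$. Here $\Lambda^*$ is a linear map determined by the product.

The cone lies in $B$, while the order of $Y$ comes from $A$. This paper concerns how much of that dependence on $A$ is necessary. Let $\beta(n,m)$ be the least $k$ such that the SOS cone of every formally real algebra with $\dim B\le n$ and $\dim A\le m$ has a semidefinite representation with finitely many blocks of order $k$. The theorem of Papp and Alizadeh gives $\beta(n,m)\le m$.

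We first strengthen their characterization. For formally real algebras, $Y$ need only be positive semidefinite on finitely many subspaces that do not depend on $u$. Bounding the dimension of these subspaces gives

$$\beta(n,m)\le m+1-\left\lceil \frac{m}{\lceil n/2\rceil}\right\rceil \tag{1}$$

(Theorem 5). It follows that $\beta(n,m)=m$ if and only if $n\ge2m-1$. If the dual cone is generated by finitely many compact sets of constant rank, blocks of order $n$ suffice, however large $A$ is (Theorem 7).

Our second main result shows that in general the dependence on $A$ cannot be removed, or even made logarithmic:

$$\beta(n,m)\ge (m/4)^{1/4}\qquad\text{for all } n\ge32 \tag{2}$$

(Theorem 13 and Corollary 14). This bound applies to all semidefinite representations, with any finite number of blocks and auxiliary variables. The bounds (1) and (2) do not match, and our upper bounds do not control the number of blocks.

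We now describe the earlier work. The least possible block order of a convex set is its *semidefinite extension degree*, introduced by Averkov [1]. Fawzi [7] had shown that the cone of positive semidefinite matrices of order three has no representation with blocks of order two, although some of its slices do. Averkov proved that the standard order is optimal for the cones of SOS polynomials, and Saunderson [13] extended the obstruction to other kinds of blocks. Averkov's criterion gives a lower bound $k$ only if the cone contains $k$ linearly independent points, so it cannot give a bound larger than $\dim B$.

In the other direction, Scheiderer proved that order two suffices for closed convex semialgebraic sets in the plane [16] and for Nash-smooth hyperbolicity cones [18]. He also proved that order $1+\lfloor n/2\rfloor$ suffices for closed convex hulls of semialgebraic curves in $\mathbb R^n$ [17]. These bounds do not depend on the degree of the data. Inequality (2) shows that no bound of this kind holds for SOS cones or for spectrahedra. It does not follow from the examples of [15], which have no semidefinite representation at all. To our knowledge, both (1) and (2) are new. The sources of the techniques are indicated where they are used.

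## 2 Algebraic preliminaries

We identify $A=\mathbb R^m$ and $B=\mathbb R^n$, with $m,n\ge1$, and write $\mathbb S_m$ for the symmetric matrices of order $m$. Symmetrizing the product does not change $\Sigma_\diamond$, so we take $\diamond$ to be commutative. It is then determined by the quadratic map $a\mapsto a\diamond a$. Define $\Lambda\colon B\to\mathbb S_m$ by

$$a^\top\Lambda(w)\,b=\langle w,a\diamond b\rangle,$$

and let $\Lambda^*$ be its adjoint.

**Proposition 1** ([12, Theorems 2 and 3])**.** *For every algebra, $\Sigma_\diamond^*=\{w\mid\Lambda(w)\succcurlyeq0\}$ and $\Sigma_\diamond=\{\Lambda^*(Y)\mid Y\succcurlyeq0\}$.*

The algebra is *formally real* if $\sum_i a_i\diamond a_i=0$ forces every $a_i$ to vanish. In that case the convex hull of $\{a\diamond a\mid\|a\|=1\}$ is compact and misses the origin, so $\Sigma_\diamond$ is closed.

A *semidefinite representation with blocks of order $k$* of a set $\Sigma\subseteq B$ is a description

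$$\Sigma=\{u\mid \text{there is } v \text{ with } F_j(u,v)\succcurlyeq0 \text{ for all } j\}, \tag{3}$$

where $v$ ranges over a finite dimensional space and the $F_j$ are finitely many affine maps into $\mathbb S_k$. Smaller blocks and linear equations can be written in this form. The least such $k\ge1$ is denoted by $\operatorname{sxdeg}\Sigma$.

We use three standard facts.

* **Conic duality** [2]. If an affine function is nonnegative on the solutions of a strictly feasible system $F_j\succcurlyeq0$, then it equals $c+\sum_j\langle Z_j,F_j\rangle$ for some $c\ge0$ and $Z_j\succcurlyeq0$.
* **Semialgebraic selection** [3]. A semialgebraic subset of $\mathbb R^2\times\mathbb R^p$ that projects onto $\mathbb R^2$ contains the graph of a semialgebraic map on $\mathbb R^2$. Such a map is real analytic on some open disc.
* **Bernstein's inequality.** If a real trigonometric polynomial $\tau$ of degree at most $d$ satisfies $|\tau|\le1$, then $|\tau'|\le d$.

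In Section 3 we also use ultrapowers $\mathbb F$ of $\mathbb R$. These are real closed fields containing $\mathbb R$, whose elements are represented by families of real numbers. By Łoś's theorem, a first order statement holds in $\mathbb F$ exactly when it holds for the representatives on a set of indices in the ultrafilter. An element is *infinitesimal* if its absolute value is smaller than every positive real number. An element bounded in absolute value by a real number differs by an infinitesimal from a unique real number, its *standard part*.

## 3 Semidefinite Characterization with Smaller Blocks

We say that a symmetric matrix over $\mathbb F$ has *width at most $k$* if it is a finite sum of positive semidefinite matrices, each having its columns in the $\mathbb F$-span of some real subspace of dimension at most $k$. This is a coordinate-free variant of factor width [4]. The idea of bounding block orders by working over a real closed extension field is due to Scheiderer [16].

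**Lemma 2.** *Let $W\subseteq B$. Suppose that $\Lambda(w)$ has width at most $k$ whenever $\mathbb F$ is an ultrapower of $\mathbb R$ and $w\in\mathbb F^n$ is represented by a family of points of $W$. Then there are subspaces $T_1,\dots,T_s\subseteq A$ of dimension at most $k$ such that every $w$ in the conic hull of $W$ has a decomposition*

$$\Lambda(w)=Z_1+\dots+Z_s,\qquad Z_j\succcurlyeq0,\quad\operatorname{range}Z_j\subseteq T_j. \tag{4}$$

*Proof.* It suffices to obtain (4) for $w\in W$. Suppose that every finite collection $\mathcal T$ of subspaces of dimension at most $k$ fails at some $w_{\mathcal T}\in W$. On the set of these collections, choose an ultrafilter containing all sets $\{\mathcal T\mid\mathcal T\supseteq\mathcal T_0\}$. Let $w$ be represented by $(w_{\mathcal T})$.

By hypothesis, (4) holds for $w$ over $\mathbb F$ with some finite collection $\mathcal T_0$. By Łoś's theorem, it holds with $\mathcal T_0$ for some $w_{\mathcal T}$ with $\mathcal T\supseteq\mathcal T_0$. This contradicts the choice of $w_{\mathcal T}$. ∎

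**Lemma 3.** *Let $C$ be a real positive definite matrix, and let $E$ be symmetric with infinitesimal entries. Then $C+E=\sum_i\lambda_ie_ie_i^\top$ for finitely many real vectors $e_i$ and nonnegative $\lambda_i\in\mathbb F$.*

*Proof.* After a real congruence, $C=I$. Let $\epsilon_i$ be the unit vectors. For each $i<j$, subtract $|E_{ij}|(\epsilon_i\pm\epsilon_j)(\epsilon_i\pm\epsilon_j)^\top$, using the sign of $E_{ij}$. What remains is diagonal, with diagonal entries infinitesimally close to $1$. ∎

We treat the dual cone first.

**Theorem 4.** *Let $(A,B,\diamond)$ be any algebra, and put $\nu=\lceil n/2\rceil$ and $k=m+1-\lceil m/\nu\rceil$. There are subspaces $T_1,\dots,T_s\subseteq A$ of dimension at most $k$ such that $w\in\Sigma_\diamond^*$ if and only if $w$ has a decomposition (4).*

*Proof.* A decomposition (4) implies $\Lambda(w)\succcurlyeq0$. For the converse, let $w\in\mathbb F^n$ and suppose that $M=\Lambda(w)\succcurlyeq0$. By Lemma 2, it suffices to show that $M$ has width at most $k$.

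*Separating the scales.* If $w\ne0$, let $y_1$ be the largest absolute value of its coordinates, and let $w_1$ be the standard part of $w/y_1$. The vector $w-y_1w_1$ is $y_1$ times an infinitesimal vector, and it has fewer nonzero coordinates than $w$. Repeating this at most $n$ times and padding with zeros, we obtain

$$M=y_1M_1+\dots+y_{2\nu}M_{2\nu}.$$

Here the $M_l$ are real symmetric matrices, $y_l\ge0$, each $y_{l+1}$ is an infinitesimal multiple of $y_l$, and $M_l=0$ whenever $y_l=0$.

As in facial reduction [5], put

$$A_0=A,\qquad A_l=\{a\in A_{l-1}\mid a^\top M_la=0\}.$$

Assume inductively that $A_{l-1}$ is a subspace. The quadratic forms $M_1,\dots,M_{l-1}$ vanish on it. If $y_l>0$ and $a\in A_{l-1}$, then $a^\top M_la$ is the standard part of $a^\top Ma/y_l\ge0$. Hence $M_l$ is positive semidefinite on $A_{l-1}$, as it also is when $y_l=0$. Its kernel there is $A_l$, which is therefore a subspace. Since $M\succcurlyeq0$, we also have $A_{2\nu}\subseteq\ker M$.

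Choose complements $Q_l$ with $A_{l-1}=Q_l\oplus A_l$. There are $\nu$ odd indices $l$, and for at least one of them the subspace

$$Q=Q_l\oplus Q_{l+1}\oplus A_{2\nu}$$

has dimension at least $\lceil m/\nu\rceil$. Fix such an $l$.

*Decomposing $M$ on $Q$.* On $Q_l\oplus Q_{l+1}$, the form $M_l$ is positive semidefinite with kernel $Q_{l+1}$, and $M_{l+1}$ is positive definite on this kernel. So $cM_l+M_{l+1}$ is positive definite on $Q_l\oplus Q_{l+1}$ for a sufficiently large real $c$. On this subspace,

$$M=(y_l-cy_{l+1})M_l+y_{l+1}(cM_l+M_{l+1}+E),$$

where $E$ is infinitesimal and $y_l-cy_{l+1}\ge0$. Diagonalize the first term and apply Lemma 3 to the second. Since $A_{2\nu}\subseteq\ker M$, the restriction $C$ of the form $M$ to $Q$ can be written as

$$C=\sum_i\lambda_ie_ie_i^\top,\qquad \lambda_i\ge0,\quad e_i\in Q \text{ real}.$$

*Extending to $A$.* We use a Schur complement, as in the conic quadratic formulation of truss design [2]. Take a real orthonormal basis adapted to $Q\oplus Q^\perp$. Since $M\succcurlyeq0$, there are matrices $D$ and $S\succcurlyeq0$ over $\mathbb F$ with

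$$M=\begin{pmatrix}C&CD\\D^\top C&D^\top CD+S\end{pmatrix}
=\sum_i\lambda_i\begin{pmatrix}e_i\\D^\top e_i\end{pmatrix}\begin{pmatrix}e_i\\D^\top e_i\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&S\end{pmatrix}.$$

The $i$th summand has its columns in the $\mathbb F$-span of $\mathbb Re_i+Q^\perp$, and the last has its columns in the $\mathbb F$-span of $Q^\perp$. These real subspaces have dimension at most $m+1-\dim Q\le k$. ∎

Dualizing gives the strengthened characterization of the SOS cone.

**Theorem 5.** *Suppose that $\Sigma_\diamond$ is closed, as it is for every formally real algebra. There are finitely many subspaces $T_j\subseteq A$, of dimension at most $m+1-\big\lceil m/\lceil n/2\rceil\big\rceil$, such that*

$$\Sigma_\diamond=\{\Lambda^*(Y)\mid Y\in\mathbb S_m \text{ is positive semidefinite on every } T_j\}. \tag{5}$$

*Proof.* Take the subspaces of Theorem 4. Proposition 1 shows that $\Sigma_\diamond$ is contained in the right-hand side. Conversely, let $Y$ be positive semidefinite on every $T_j$. For $w\in\Sigma_\diamond^*$, the decomposition (4) gives

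$$\langle\Lambda^*(Y),w\rangle=\sum_j\langle Y,Z_j\rangle\ge0.$$

Hence $\Lambda^*(Y)\in\Sigma_\diamond^{**}=\Sigma_\diamond$. ∎

The bound in Theorem 5 is nondecreasing in $m$ and in $n$, so (1) follows.

**Corollary 6.** *We have $\beta(n,m)=m$ if and only if $n\ge2m-1$. Moreover, equality holds in (1) whenever $m\le\lceil n/2\rceil+1$.*

*Proof.* Univariate polynomials of degree less than $j$ form a formally real algebra with $\dim A=j$ and $\dim B=2j-1$. Its SOS cone has semidefinite extension degree $j$ by [1, Corollary 2.3]. Thus $\beta(n,m)\ge\min(m,\nu)$, where $\nu=\lceil n/2\rceil$. The right-hand side of (1) equals $m$ for $m\le\nu$, equals $\nu$ for $m=\nu+1$, and is less than $m$ for every $m>\nu$. ∎

**Example 1.** Closedness is needed in Theorem 5. For $A=B=\mathbb R^2$ and $a\diamond a=(a_1^2,a_1a_2)$, the SOS cone is $\{u\mid u_1>0\}\cup\{0\}$. Blocks of order one describe only polyhedra, so they cannot describe this cone. The example also shows that the closedness assertion of [12, Lemma 1] needs a hypothesis such as formal reality.

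### 3.1 Dual Cones Generated in Constant Rank

The dependence on $m$ disappears if the rank of $\Lambda$ does not drop along the generators of the dual cone.

**Theorem 7.** *Suppose that $\Sigma_\diamond$ is closed, and that $\Sigma_\diamond^*$ is the conic hull of finitely many compact sets on each of which $\Lambda$ has constant rank. Then (5) holds with finitely many subspaces of dimension at most $n$.*

*Proof.* Let $W$ be one of the compact sets, and let $w\in\mathbb F^n$ be represented by points of $W$. Its standard part $w_0$ lies in $W$. Put $M=\Lambda(w)$ and $Q=\operatorname{range}\Lambda(w_0)$, so that $\operatorname{rank}M=\dim Q$.

The restriction $C$ of $M$ to $Q$ is infinitesimally close to a real positive definite matrix, and hence so is $C^{-1}$. By Lemma 3, $C^{-1}=\sum_i\lambda_ie_ie_i^\top$ with $\lambda_i\ge0$ and real $e_i\in Q$. The Schur complement of $C$ in $M$ vanishes, so

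$$M=\sum_i\lambda_i(Me_i)(Me_i)^\top.$$

The vector $Me_i$ lies in the $\mathbb F$-span of $\{\Lambda(b)e_i\mid b\in B\}$, a real subspace of dimension at most $n$. Apply Lemma 2 to each $W$, collect the resulting subspaces, and dualize as in Theorem 5. ∎

## 4 Building Algebras with SOS Cones of Bounded Dimension

We now construct the algebras used for the lower bound. Fix $N\ge1$, and identify $z=x+iy\in\mathbb C$ with $(x,y)\in\mathbb R^2$.

### 4.1 A trace identity

Let $\mathbb C_j[X]$ be the space of complex polynomials of degree at most $j$. Let $\mathcal E_j$ be the real linear space of conjugate-linear maps from $\mathbb C_j[X]$ to itself, which has dimension $2(j+1)^2$. The square of such a map is complex linear, so it has a trace.

Let $J_z\colon\mathbb C_{N-1}[X]\to\mathbb C_N[X]$ be multiplication by $X-z$.

**Lemma 8.** *If $P\in\mathcal E_N$ and $R\in\mathcal E_{N-1}$ satisfy $PJ_z=J_zR$, then*

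$$\operatorname{tr}P^2-\operatorname{tr}R^2=|(P1)(z)|^2,$$

*where $P1$ is the image of the constant polynomial $1$.*

*Proof.* Since $P^2J_z=J_zR^2$ and $J_z$ is injective, $P^2$ preserves the range of $J_z$ and has trace $\operatorname{tr}R^2$ there. Evaluation at $z$ identifies the quotient by this range with $\mathbb C$. On the quotient, $P$ acts by $c\mapsto g\bar c$, where $g=(P1)(z)$. Hence $P^2$ acts by $|g|^2$. ∎

Let $V=\operatorname{Span}\{1,x,y,x^2+y^2\}$. We regard the elements of the real tensor product

$$A^{(N)}=V\otimes(\mathcal E_N\times\mathcal E_{N-1})$$

as functions $a\colon z\mapsto(P_z,R_z)$. All norms in the next definition are fixed Euclidean norms.

**Definition 9.** *For $a\in A^{(N)}$, define the real polynomials*

$$\phi_a(z)=\|P_zJ_z-J_zR_z\|^2,\qquad \psi_a(z)=\operatorname{Re}\big(\operatorname{tr}P_z^2-\operatorname{tr}R_z^2\big).$$

*Let $\diamond$ be the commutative product with $a\diamond a=(\phi_a,\psi_a,\|a\|^2)$. Let $B^{(N)}$ be the span of its values, and let $\Sigma_N$ be its SOS cone.*

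The last component makes the algebra formally real. We have

$$\dim A^{(N)}=8\big((N+1)^2+N^2\big)=4(2N+1)^2+4.$$

To bound $\dim B^{(N)}$, put $\varrho=x^2+y^2$. The real coordinates of $P_zJ_z-J_zR_z$ are linear combinations of $x\varrho$, $y\varrho$ and polynomials of degree at most two. Thus $\phi_a$ is the sum of a polynomial of degree at most four, $\varrho$ times a cubic form, and $\varrho^2$ times a quadratic form. These span $15+4+3=22$ dimensions. The polynomial $\psi_a$ is a combination of $x\varrho$, $y\varrho$, $\varrho^2$ and polynomials of degree at most two, which span $9$ dimensions. Therefore

$$\dim B^{(N)}\le22+9+1=32.$$

### 4.2 Squares attached to a circle and a tangent line

Consider the curves

$$\gamma_1(t)=t,\qquad\gamma_2(t)=\sin t+i(1-\cos t).$$

They trace the line $y=0$ and the circle $q=0$, where $q(z)=x^2+y^2-2y$. At $t=0$ they have the same position and velocity.

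**Lemma 10.** *For every $z_0\in\mathbb C$ and $\delta>0$, there is $a\in A^{(N)}$ such that $\phi_a$ vanishes on both curves $z_0+\delta\gamma_1$ and $z_0+\delta\gamma_2$, and for all real $t$,*

$$\psi_a\big(z_0+\delta\gamma_1(t)\big)=1+N^2t^2,\qquad\psi_a\big(z_0+\delta\gamma_2(t)\big)=1.$$

*Proof.* First let $z_0=0$ and $\delta=1$. Define complex linear maps $G_j$ on $\mathbb C_j[X]$ and $H$ on $\mathbb C_N[X]$ by

$$G_jp=(1+iX)^j\,p\Big(\frac X{1+iX}\Big),\qquad Hp=\frac{(1+iNX)p-G_Np}{X^2}.$$

The constant and linear terms in the last numerator cancel, so $H$ takes values in $\mathbb C_{N-1}[X]$. For $r\in\mathbb C_{N-1}[X]$ we have $G_Nr=(1+iX)G_{N-1}r$ and $G_N(Xr)=XG_{N-1}r$. These identities give

$$\begin{aligned}
G_N\big((X-\bar z)r\big)-(X-z)(1-i\bar z)G_{N-1}r&=-i\,q(z)\,G_{N-1}r,\\
H\big((X-\bar z)r\big)-(X-z)Hr&=i\,G_{N-1}r+2iy\,Hr.
\end{aligned}\tag{6}$$

Write $\bar p$ for the polynomial with conjugated coefficients, and set

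$$P_zp=\big(G_N+q(z)H\big)\bar p,\qquad R_zr=\big((1-i\bar z)G_{N-1}+q(z)H\big)\bar r.$$

This defines an element $a\in A^{(N)}$. By (6),

$$(P_zJ_z-J_zR_z)r=2iy\,q(z)\,H\bar r,$$

so $\phi_a$ vanishes on the line and on the circle. There Lemma 8 gives $\psi_a(z)=|g(z)|^2$, where

$$g(z)=(1+iz)^N+q(z)\,(H1)(z).$$

On the circle, $q(z)=0$ and $|1+iz|=1$, so $|g|=1$. On the line, $q(t)=t^2$, so $g(t)=1+iNt$.

For general $z_0$ and $\delta$, let $(Sp)(X)=p(z_0+\delta X)$ and $\zeta=(z-z_0)/\delta$. Replace $(P_z,R_z)$ by $(S^{-1}P_\zeta S,\,S^{-1}R_\zeta S)$. The new pair belongs to $A^{(N)}$, since $V$ is invariant under this change of variable. The traces of the squares are unchanged by conjugation with $S$. Finally, $SJ_z=\delta J_\zeta S$ and $\delta$ is real, so the relation $P_\zeta J_\zeta=J_\zeta R_\zeta$ gives the required relation at $z$. ∎

## 5 Lower Bounds for Arbitrary Semidefinite Representations

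A representation of $\Sigma_N$ with small blocks writes the functions of Lemma 10 as sums of squares from finitely many small function spaces. On very small curves, these spaces behave like polynomials of low degree. Comparing derivatives at the point of tangency will then bound $N$.

### 5.1 From blocks to squared functional systems

The next lemma applies the factorization principle of Gouveia, Parrilo and Thomas [9] to a family of faces. Choosing the factors semialgebraically and examining them near a general point follows Scheiderer [15, 16] and Fawzi [8].

**Lemma 11.** *Suppose that $\operatorname{sxdeg}\Sigma_N\le k$. There are an open disc $\Omega\subseteq\mathbb R^2$ and spaces $U_1,\dots,U_s$ of real analytic functions on $\Omega$, each of dimension at most $k$, with the following property. For every $a\in A^{(N)}$ there are $f_i\in U_i$ such that*

$$\psi_a(z)=\sum_{i=1}^sf_i(z)^2\qquad\text{whenever } z\in\Omega \text{ and } \phi_a(z)=0.$$

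*Proof.* Take a representation (3), and include the constant matrix $I$ among its blocks. Let $\mathcal S$ be the set of feasible pairs $\xi=(u,v)$. Let $\Phi_z(\xi)$ and $\Psi_z(\xi)$ be the values at $z$ of the first and second components of $u$. These are linear functions of $\xi$.

We have $\Phi_z\ge0$ on $\mathcal S$. The set $\mathcal S_z=\{\xi\in\mathcal S\mid\Phi_z(\xi)=0\}$ is nonempty because $0\in\Sigma_N$. If $\xi\in\mathcal S_z$ and $u=\sum_i a_i\diamond a_i$, then every $\phi_{a_i}(z)$ vanishes. Lemma 8 therefore shows that $\Psi_z\ge0$ on $\mathcal S_z$.

Fix $z$, and choose $\xi_0\in\mathcal S_z$ maximizing $\sum_j\operatorname{rank}F_j(\xi_0)$. Let $T_j=\operatorname{range}F_j(\xi_0)$, and consider the affine space

$$\mathcal L=\{\xi\mid\operatorname{range}F_j(\xi)\subseteq T_j\text{ for all }j\}.$$

Taking midpoints with $\xi_0$ shows that $\mathcal S_z\subseteq\mathcal L$. Conversely, if $\xi\in\mathcal S\cap\mathcal L$, then $\xi_0+\varepsilon(\xi_0-\xi)\in\mathcal S$ for small $\varepsilon>0$, which forces $\Phi_z(\xi)=0$. Hence $\mathcal S_z=\mathcal S\cap\mathcal L$.

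On $\mathcal L$, the restrictions of the forms $F_j$ to the $T_j$ give a strictly feasible system defining $\mathcal S_z$. Apply conic duality, absorb the constant in the block $I$, and factor the multipliers. This gives vectors $b_{jl}\in\mathbb R^k$, $1\le l\le k$, with

$$\Psi_z(\xi)=\sum_{j,l}b_{jl}^\top F_j(\xi)\,b_{jl}\qquad\text{for all }\xi\in\mathcal S_z. \tag{7}$$

Condition (7) is semialgebraic in $z$ and the $b_{jl}$. We can therefore select solutions $b_{jl}(z)$ that are analytic on an open disc $\Omega$.

Given $a$, choose $\xi\in\mathcal S$ with $u=a\diamond a$, and write $F_j(\xi)=\sum_{h=1}^kc_{jh}c_{jh}^\top$. If $z\in\Omega$ and $\phi_a(z)=0$, then (7) gives

$$\psi_a(z)=\sum_{j,l,h}\big(c_{jh}^\top b_{jl}(z)\big)^2.$$

For each triple $(j,l,h)$, take the space spanned by the $k$ coordinate functions of $b_{jl}$. ∎

### 5.2 Functional systems on small curves

Let $\Delta=[-\pi,\pi]$. The functions in the next lemma are assumed to be bounded only on a curve, and they may be much larger nearby. We control this with a Wronskian. A similar count of derivatives appears in Meylan's degree bound for maps between spheres [10].

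**Lemma 12.** *Let $U$ be a space of real analytic functions on an open disc $\Omega$, with $\dim U\le k$. Let $\gamma\colon\mathbb R\to\mathbb R^2$ be analytic, and put $d=\binom k2$. Every point $z_0$ of some dense open subset of $\Omega$ has the following property.*

*Let $\delta$ run through a positive sequence tending to zero, and let $f_\delta\in U$. If the functions $h_\delta(t)=f_\delta(z_0+\delta\gamma(t))$ are uniformly bounded on $\Delta$, then a subsequence converges in $C^1(\Delta)$ to $p\circ\gamma$, where $p\in\mathbb R[x,y]$ has degree at most $d$.*

*Proof.* We may assume that $U\ne0$. Let $b_1,\dots,b_\kappa$ be a basis of $U$. By the chain rule,

$$\frac{\partial^j}{\partial t^j}\,b_l\big(z_0+\delta\gamma(t)\big)=W_{jl}\big(z_0+\delta\gamma(t),\delta,t\big)\qquad(0\le j<\kappa),$$

where

$$W_{jl}(z,\delta,t)=\sum_{|\alpha|\le j}\delta^{|\alpha|}\,c_{j\alpha}(t)\,\partial^\alpha b_l(z)$$

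and the analytic functions $c_{j\alpha}$ depend only on $\gamma$. Regard $z$, $\delta$ and $t$ as independent variables in $\Omega\times\mathbb R\times\Delta$. Every minor of $W$ is then a polynomial in $\delta$ of degree at most $0+1+\dots+(\kappa-1)\le d$.

Choose a minor $\omega$ of the largest order $r$ that is not identically zero. After renumbering, it uses the first $r$ columns. Write

$$\omega=\delta^e\omega_e(z,t)+\delta^{e+1}\omega_{e+1}(z,t)+\cdots,\qquad\omega_e\not\equiv0,\quad e\le d.$$

Fix $t_0\in\Delta$ with $\omega_e(\cdot,t_0)\not\equiv0$. The points $z_0$ with $\omega_e(z_0,t_0)\ne0$ form a dense open subset of $\Omega$. Fix such a point. Then

$$\omega\big(z_0+\delta\gamma(t_0),\delta,t_0\big)=\delta^e\big(\omega_e(z_0,t_0)+O(\delta)\big). \tag{8}$$

Put $g_{l,\delta}(t)=b_l(z_0+\delta\gamma(t))$. The Wronskian of any $r+1$ of these functions vanishes identically. Since they are analytic, they span a space of dimension at most $r$. By (8), the first $r$ form a basis of this space when $\delta$ is small. Write $h_\delta=\sum_{l\le r}\lambda_{l,\delta}\,g_{l,\delta}$. Cramer's rule, applied at $t_0$ to the rows of $\omega$, gives

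$$|\lambda_{l,\delta}|\le c\,\delta^{-d}\,\|h_\delta\|_{C^k}.$$

Here and below, $c$ denotes constants independent of $\delta$, and norms are taken on $\Delta$.

Replacing $b_l$ by its Taylor polynomial of degree $d$ at $z_0$ changes $g_{l,\delta}$ by $O(\delta^{d+1})$ in the $C^k$ norm. Hence there is a polynomial $p_\delta$ of degree at most $d$ with

$$\|h_\delta-p_\delta\circ\gamma\|_{C^k}\le c\,\delta\,\|h_\delta\|_{C^k}. \tag{9}$$

On the finite dimensional space $\{p\circ\gamma\mid\deg p\le d\}$, the $C^0$ and $C^k$ norms are equivalent. Together with (9), this gives

$$\|h_\delta\|_{C^k}\le c\,\|h_\delta\|_{C^0}+c\,\delta\,\|h_\delta\|_{C^k}.$$

Thus $\|h_\delta\|_{C^k}$ is bounded for small $\delta$. By (9), $h_\delta-p_\delta\circ\gamma$ tends to zero in $C^k$. The functions $p_\delta\circ\gamma$ form a bounded sequence in a finite dimensional space, so a subsequence converges. ∎

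### 5.3 The lower bound

The last step obtains a degree bound for sums of squares from a derivative inequality. This idea appears in the work of Stengle [19] and Scheiderer [14].

**Theorem 13.** *For each $N\ge1$, the algebra of Definition 9 is formally real, with $\dim B^{(N)}\le32$ and $m=\dim A^{(N)}=4(2N+1)^2+4$. If its SOS cone has a semidefinite representation with blocks of order $k$, then*

$$\binom k2\ge N.$$

*In particular, $k\ge(m/4)^{1/4}$.*

*Proof.* The first assertions were proved in Section 4.1. Put $d=\binom k2$, and take $\Omega$ and $U_1,\dots,U_s$ from Lemma 11. Choose a point $z_0$ at which Lemma 12 applies to every $U_i$ and to both curves $\gamma_1$ and $\gamma_2$. Such a point exists because a finite intersection of dense open sets is nonempty.

By Lemmas 10 and 11, for each small $\delta>0$ there are $f_{i,\delta}\in U_i$ such that, for $t\in\Delta$,

$$\sum_if_{i,\delta}\big(z_0+\delta\gamma_1(t)\big)^2=1+N^2t^2,\qquad\sum_if_{i,\delta}\big(z_0+\delta\gamma_2(t)\big)^2=1.$$

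All functions being squared are bounded on $\Delta$, uniformly in $\delta$. By Lemma 12, along a common sequence $\delta\to0$ we have

$$f_{i,\delta}\big(z_0+\delta\gamma_1(t)\big)\to p_i(t),\qquad f_{i,\delta}\big(z_0+\delta\gamma_2(t)\big)\to\tau_i(t)$$

in $C^1(\Delta)$. The $p_i$ are polynomials, the $\tau_i$ are trigonometric polynomials of degree at most $d$, and

$$\sum_ip_i(t)^2=1+N^2t^2,\qquad\sum_i\tau_i(t)^2=1.$$

Leading coefficients cannot cancel in a sum of real squares. Thus every $p_i$ has degree at most one, and $\sum_ip_i'(0)^2=N^2$.

The two restrictions of $f_{i,\delta}$ have the same derivative at $t=0$, namely $\delta\,\partial_xf_{i,\delta}(z_0)$. Hence $\tau_i'(0)=p_i'(0)$. Set

$$\tau=\frac1N\sum_ip_i'(0)\,\tau_i.$$

The Cauchy–Schwarz inequality gives $|\tau|\le1$, while $\tau'(0)=N$. By Bernstein's inequality, $N\le d$.

It follows that $k\ge2$ and $k^2\ge2N+k\ge2N+2$. Therefore $4k^4\ge4(2N+2)^2\ge m$. ∎

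**Corollary 14.** *For all $n\ge32$ and $m\ge1$,*

$$(m/4)^{1/4}\le\beta(n,m)\le m+1-\left\lceil\frac m{\lceil n/2\rceil}\right\rceil.$$

*Proof.* Only the lower bound remains. Put $k=\beta(n,m)$. The proof of Corollary 6 gives $k\ge\min(m,16)$, which settles the case $m<40$. For $m\ge40$, let $N$ be the largest integer with $4(2N+1)^2+4\le m$. Theorem 13 gives $k^2\ge2N+k\ge2N+4$, and so $4k^4>4(2N+3)^2+4>m$. ∎

The obstruction also applies to the dual cones, and to representations by the symmetric cones of Euclidean Jordan algebras.

**Corollary 15.** *The spectrahedral cones $\Sigma_N^*$ have dimension at most $32$, and $\operatorname{sxdeg}\Sigma_N^*>\sqrt{2N}$. Moreover, if $\Sigma_N$ is a linear image of an affine section of a finite product of irreducible symmetric cones of rank at most $\rho$, then $9\rho>\sqrt{2N}$.*

*Proof.* A closed convex cone and its dual have the same semidefinite extension degree [16, Corollary 1.8]. With Proposition 1 and Theorem 13, this proves the first assertion.

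For the second, we use the classification of irreducible symmetric cones [6]. The real, complex and quaternionic positive semidefinite cones of rank at most $\rho$ need real blocks of order at most $4\rho$. Lorentz cones need order at most two [16, Example 1.5]. The exceptional cone has rank three and is the SOS cone of an algebra of dimension $27$, so order $27$ suffices by Proposition 1. Hence $\operatorname{sxdeg}\Sigma_N\le9\rho$, and Theorem 13 applies. ∎

## 6 Conclusion and Further research

For formally real algebras, the order $\dim A$ in the characterization of Papp and Alizadeh can always be lowered when $\dim B\le2\dim A-2$. On the other hand, once dimension $32$ is allowed for $B$, the order required in the worst case grows at least as the fourth root of $\dim A$.

The true growth of $\beta(n,m)$ for fixed $n\ge32$ remains open. Theorem 5 saves only a fraction of about $2/n$ of the order, and we do not know whether $\beta(n,m)=o(m)$. If the degree $\binom k2$ in Lemma 12 could be replaced by $O(k)$ for circles, the same algebras would give a lower bound of order $\sqrt m$.

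We have not tried to minimize the dimension $32$. Finally, Lemma 2 gives no bound on the number of subspaces, and a computational use of Theorems 5 and 7 would require an effective version.
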